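# Sharp parameter conditions for four parameter proximal point algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study an anchored iteration in Hilbert space which contains both four parameter proximal point algorithms of Boikanyo and Moroşanu. Each step applies, with weight $\gamma_n$, a nonexpansive map $T_n$ fixing the zeros of a maximal monotone operator, and then a relaxed resolvent with step size $\beta_n$. The anchor weights satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$. We give an explicit condition on the parameters which is necessary for strong convergence for all operators and all such sequences $\{T_n\}$. It is also sufficient if $\beta_n+\gamma_n$ stays away from zero, or if the ratio of the anchor weight to the effective step has small variation. For subdifferentials, a similar condition is necessary and sufficient without either restriction. For the regularization method with a single map $T$, and under monotonicity and limit assumptions on the parameters, the exact threshold is $\alpha_n(\alpha_n+\gamma_n)=o(\beta_n^2)$.

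**Keywords:** Proximal point algorithm, regularization method, monotone operator, vanishing step sizes, strong convergence.

**Mathematics Subject Classification:** 47J25, 47H05, 47H09.

## 1 Introduction

Let $H$ be a real Hilbert space and let $A:D(A)\subset H\to2^H$ be a maximal monotone operator, identified with its graph. We assume that $F:=A^{-1}(0)$ is nonempty, and we wish to approximate a point of $F$ by means of the resolvents $J_\beta=(\mathrm{Id}+\beta A)^{-1}$.

The proximal point algorithm [12] converges in general only weakly [7]. Adding an anchor $u\in H$ can restore strong convergence, with limit the projection $P_Fu$ [8, 15]. Boikanyo and Moroşanu [1] analyzed two schemes of this type: the algorithm of Yao and Noor [16],
$$x_{n+1}=\alpha_nu+\lambda_nx_n+\gamma_nJ_{\beta_n}x_n+e_n,\tag{1}$$
and the regularization method
$$v_{n+1}=J_{\beta_n}(\alpha_nu+\lambda_nv_n+\gamma_nTv_n+e_n).\tag{2}$$
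Here $\alpha_n+\lambda_n+\gamma_n=1$, and $T$ is a nonexpansive map whose fixed point set $F(T)$ contains $F$. Their strong convergence theorems assume $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\liminf\beta_n>0$, and errors that are summable or $o(\alpha_n)$. Each of them also requires further limit or variation conditions on the parameters.

For (1), Wang and Cui [14] replaced these further conditions by $\liminf\gamma_n>0$. Other sufficient conditions appear in [2, 5, 10]. The results on (1) and (2) that we know keep the step sizes away from zero. Vanishing steps have recently been treated in [13] for a viscosity iteration which combines an equilibrium resolvent with a strongly quasi-nonexpansive map. The condition there concerns, in our notation, $\alpha_n/\beta_n^2$, or $\alpha_n/\beta_n$ under an additional hypothesis on the problem. In continuous time and without $T$, Cominetti, Peypouquet and Sorin [4] proved strong convergence for subdifferentials, and for general $A$ when the regularization parameter has bounded variation.

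We look for conditions that are necessary as well as sufficient. Consider the scheme
$$y_n=\alpha_nu+\lambda_nv_n+\gamma_nT_nv_n+e_n,\qquad v_{n+1}=(1-\rho_n)y_n+\rho_nJ_{\beta_n}y_n,\tag{3}$$
where each $T_n:H\to H$ is nonexpansive and $F\subset F(T_n)$. The choice $\rho_n=1$, $T_n=T$ gives (2). When $\gamma_n=0$, the sequence $\{y_n\}$ obeys a recursion of the form (1), and every recursion (1) arises in this way after a shift of indices.

Assume throughout that $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Theorem 1 gives a condition (Z) which is necessary for (3) to converge to $P_Fu$ for all $A$ and all $\{T_n\}$. It is sufficient if $\liminf(\beta_n+\gamma_n)>0$, a range that contains all the strong convergence theorems of [1, 14]. It is also sufficient, for arbitrary $\lambda_n$ and $\gamma_n$, under a variation condition on $\alpha_n/(\rho_n\min\{1,\beta_n\})$. Theorem 3 settles the subdifferential case without these two restrictions.

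Necessity in these theorems uses maps $T_n$ that depend on $n$. For the original method (2), with one map $T$, we obtain an exact answer for regular parameter sequences (Corollary 2). For example, if $\alpha_n$, $\beta_n$, $\gamma_n$ are multiples of $n^{-a}$, $n^{-b}$, $n^{-c}$, with $0<a\le1$ and $c\ge0$, then (2) converges for all $A$ and $T$ exactly when
$$2b<a+\min\{a,c\}.$$
With $T=\mathrm{Id}$ it is enough that $b<a$. So a map that fixes every solution can destroy convergence.

## 2 Preliminaries

Our standing assumptions are
$$\alpha_n\in(0,1),\quad\alpha_n\to0,\quad\sum\alpha_n=\infty,\quad\lambda_n,\gamma_n\ge0,\quad\alpha_n+\lambda_n+\gamma_n=1,$$
together with $\beta_n>0$, $\rho_n\ge0$ and $\sup\rho_n<2$. Put
$$h_n=\rho_n\min\{1,\beta_n\},\qquad d_n=\rho_n\min\{1,\beta_n^2\},\qquad r_n=\frac{1-\lambda_n}{\lambda_n}\in[\alpha_n,\infty],$$
with the convention $1/\infty=0$.

An *interval* is a finite interval of nonnegative integers. For a sequence $\{c_n\}$ we write $c(I)=\sum_{n\in I}c_n$ and $c[i,j]=\sum_{n=i}^jc_n$. Define
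$$W_k=\{n:k\le\alpha[0,n]<k+1\},\qquad W_k^*=W_{k-1}\cup W_k\cup W_{k+1}.$$
Then $\alpha(W_k)<2$ and $\alpha(W_k)\to1$. A nonnegative sequence $\{c_n\}$ is *negligible* if $c(W_k)\to0$. Summable sequences and sequences that are $o(\alpha_n)$ are negligible. We say that $\Gamma(n)\to\infty$ *in density* if $\alpha(\{n\in W_k:\Gamma(n)\le K\})\to0$ for every $K$.

The first lemma is a block version of a lemma of Xu [15].

**Lemma 1.** *Let $s_n\ge0$ and $s_{n+1}\le(1-\alpha_n)s_n+c_n$. If $\limsup_k\max_{I\subset W_k}c(I)\le0$, the maximum being over intervals, then $s_n\to0$.*

**Proof:** Let $m=\min W_k$ and $n\in W_k$. The products $\prod_{l<i\le n}(1-\alpha_i)$ lie in $[0,1]$ and increase with $l$. Iteration and summation by parts therefore give
$$s_{n+1}\le \mathrm e^{-\alpha[m,n]}s_m+\max\{0,\max_{I\subset W_k}c(I)\}.$$
Taking $n=\max W_k$ shows that $s_{\min W_k}\to0$. The same estimate then gives $s_n\to0$. ■

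The next two lemmas are standard. For Lemma 2, take a minimal subfamily with the same union, order it by left endpoints, and separate the odd terms from the even ones.

**Lemma 2.** *A finite family of intervals has a subfamily with the same union which splits into two families of pairwise disjoint intervals.*

**Lemma 3** [3, Theorems 2.2 and 3.1]. *The set $\overline{D(A)}$ is convex. For each $x_0\in D(A)$ there is a Lipschitz function $x:[0,\infty)\to H$ with $x(0)=x_0$ and $-x'(t)\in Ax(t)$ almost everywhere.*

Suppose that $\{\|e_n\|\}$ is negligible, and let $\tilde y_n,\tilde v_n$ be the iterates of (3) without errors. Relaxed resolvents are nonexpansive, so
$$\|v_{n+1}-\tilde v_{n+1}\|\le\|y_n-\tilde y_n\|\le(1-\alpha_n)\|v_n-\tilde v_n\|+\|e_n\|.$$
Both differences tend to zero by Lemma 1. **We therefore take $e_n=0$ in all convergence proofs.** Write
$$p=P_Fu,\qquad z_n=J_{\beta_n}y_n,\qquad a_n=\frac{y_n-z_n}{\beta_n}\in Az_n,\qquad g_n=\|y_n-J_1y_n\|.$$
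The letter $C$ denotes constants that do not depend on indices or intervals. Since $z_n=J_1(z_n+a_n)$,
$$g_n\le2\|y_n-z_n\|+\|z_n-J_1z_n\|\le\frac{3\|y_n-z_n\|}{\min\{1,\beta_n\}}.\tag{4}$$
For every $x\in H$,
$$\|v_{n+1}-x\|^2=\|y_n-x\|^2-2\rho_n\beta_n\langle a_n,z_n-x\rangle-\rho_n(2-\rho_n)\|y_n-z_n\|^2.\tag{5}$$
Write $y_n=\lambda_nv_n+(1-\lambda_n)w$, where $w$ is a convex combination of $u$ and $T_nv_n$. Expanding the square gives
$$\|y_n-q\|^2+\frac{\|y_n-v_n\|^2}{r_n}\le(1-\alpha_n)\|v_n-q\|^2+\alpha_n\|u-q\|^2\qquad(q\in F).\tag{6}$$
In particular, $\{v_n\}$, $\{y_n\}$ and $\{z_n\}$ are bounded.

**Lemma 4.** *There are numbers $\Lambda_n\ge0$ with the following properties.*

(a) *$\Lambda(I)\le C(1+\alpha(I))$ for every interval $I$.*

(b) *$\|y_n-v_n\|^2/r_n\le\Lambda_n$ and $\rho_n\beta_n\langle a_n,z_n-p\rangle\le\Lambda_n$. Also $\rho_n\|y_n-z_n\|^2\le C\Lambda_n$ and $d_ng_n^2\le C\Lambda_n$.*

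(c) *If $n_k\le m_k$, $\Lambda[n_k,m_k]\to0$, and $q\in F$ is a weak cluster point of $\{y_n\}$, then*
$$\limsup_k\big(\|y_{n_k}-q\|^2-\|y_{m_k}-q\|^2\big)\le0.$$

**Proof:** For $q\in F$ put $\Lambda^q_n=\|v_n-q\|^2-\|v_{n+1}-q\|^2+\alpha_n\|u-q\|^2$. By (5) and (6),
$$\Lambda_n^q\ge\frac{\|y_n-v_n\|^2}{r_n}+2\rho_n\beta_n\langle a_n,z_n-q\rangle+\rho_n(2-\rho_n)\|y_n-z_n\|^2,$$
and all three terms are nonnegative. The set consisting of $p$ and the weak cluster points of $\{y_n\}$ that belong to $F$ is bounded and separable. Choose a dense sequence $q_1=p,q_2,\dots$ in it and set $\Lambda_n=\sum_s2^{-s}\Lambda_n^{q_s}$.

Then (a) follows by telescoping, and (b) follows from the last display and (4). For $n\le m$, (5) and (6) give
$$\|y_n-q_s\|^2-\|y_m-q_s\|^2\le\Lambda^{q_s}[n,m]\le2^s\Lambda[n,m].$$
The left side is Lipschitz in $q_s$, uniformly in $n$ and $m$. This proves (c). ■

Define the *defect* of an interval $I=[i,j]$ by
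$$\Delta(I)=\sum_{i<l\le j}\|y_l-v_l\|+\sum_{l\in I}h_l\|y_l-z_l\|.$$
Since $h_l^2=\rho_ld_l$ and $d_l\le h_l$, Lemma 4(b) and the Cauchy–Schwarz inequality give
$$\sum_{l\in I}h_l\|y_l-z_l\|\le C\sqrt{h(I)\Lambda(I)}.\tag{7}$$
For a fixed pair $(x,a)\in A$ we write $\psi_n=\langle a,y_n-x\rangle$. The next two lemmas adapt the usual argument for ergodic convergence (see [11]).

**Lemma 5.** *For every interval $I$, $\ \sum_{n\in I}h_n\psi_n\le C(1+\Delta(I))$.*

**Proof:** Monotonicity gives $\langle a,z_n-x\rangle\le\langle a_n,z_n-x\rangle$. If $\beta_n\le1$, then $h_n=\rho_n\beta_n$ and we use (5). If $\beta_n>1$, we use $\|a_n\|\le\|y_n-z_n\|$ and $\|v_{n+1}-y_n\|=h_n\|y_n-z_n\|$. In both cases
$$2h_n\psi_n\le\|y_n-x\|^2-\|v_{n+1}-x\|^2+Ch_n\|y_n-z_n\|.$$
Now sum over $I$. ■

**Lemma 6.** *Suppose that for every $(x,a)\in A$,*
$$\limsup_{k\to\infty}\ \max_{V\subset W_k}\ \sum_{n\in V}\alpha_n\psi_n\le0,\tag{8}$$
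*the maximum being over intervals. Then $v_n\to p$ and $y_n\to p$.*

**Proof:** We have
$$\|v_{n+1}-p\|^2\le\|y_n-p\|^2\le(1-\alpha_n)\|v_n-p\|^2+2\alpha_n\langle u-p,y_n-p\rangle .$$
If Lemma 1 does not apply, there are $c>0$ and infinitely many intervals $V_k\subset W_k$ with $\sum_{V_k}\alpha_n\langle u-p,y_n-p\rangle\ge c$. Their masses $\alpha(V_k)$ stay away from zero. Let $\bar y$ be a weak cluster point of the means $\alpha(V_k)^{-1}\sum_{V_k}\alpha_ny_n$. By (8), $\langle a,\bar y-x\rangle\le0$ for all $(x,a)\in A$, so $\bar y\in F$ by maximality. But $\langle u-p,\bar y-p\rangle>0$, which contradicts $p=P_Fu$. Hence $v_n\to p$, and (6) gives $y_n\to p$. ■

The last lemma transfers information from an index with a small residual to other indices, both forward and backward. The backward part compares the iterates with a continuous trajectory, as in the Kobayashi type estimates surveyed in [11].

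**Lemma 7.** *Let $I_k$ be intervals with $\min I_k\to\infty$, $\sup_kh(I_k)<\infty$ and $\Lambda(I_k)+\Delta(I_k)\to0$. If $m_k,n_k\in I_k$ and $g_{m_k}\to0$, then every weak cluster point of $\{y_{n_k}\}$ lies in $F$.*

**Proof:** Write $m,n,I$ for $m_k,n_k,I_k$. Passing to a subsequence, assume that $y_n\rightharpoonup\bar y$ and $y_m\rightharpoonup q$, and that one of the two cases below holds for all $k$. Since $A$ is demiclosed, $q\in F$. We show that $\bar y=q$.

*Case $m\le n$.* Put $x=J_1y_m$, so that $Ax$ contains a vector of norm $g_m$. If $\beta_l\le1$, the relaxed resolvent moves $x$ by at most $h_lg_m$, and hence $\|v_{l+1}-x\|\le\|y_l-x\|+h_lg_m$. If $\beta_l>1$, then $\|v_{l+1}-y_l\|=h_l\|y_l-z_l\|$. Therefore
$$\|y_n-x\|\le(1+h(I))g_m+\Delta(I)\to0,$$
and $\bar y=q$.

*Case $n<m$.* Let $\phi$ be the distance to $D(A)$. Since $\phi(y_l)\le\|y_l-z_l\|$,
$$\phi(y_l)^2-\phi(v_{l+1})^2\le2\phi(y_l)\|y_l-v_{l+1}\|\le2\rho_l\|y_l-z_l\|^2\le C\Lambda_l .$$
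Thus $\phi(y_n)^2\le g_m^2+C(\Lambda(I)+\Delta(I))\to0$. By convexity, $\bar y\in\overline{D(A)}$.

Fix $x_0\in D(A)$, and let $x(\cdot)$ be as in Lemma 3, with Lipschitz constant $K_0$. Set $t_n=0$. Put $t_{l+1}=t_l+h_l$ if $\beta_l\le1$, and $t_{l+1}=t_l$ otherwise.

For $\beta_l\le1$, the segment $w(s)=y_l-sa_l$, $0\le s\le h_l$, joins $y_l$ to $v_{l+1}$, and $w(s)-z_l=(\beta_l-s)a_l$. By monotonicity, for almost every $s$,
$$\frac12\frac{d}{ds}\|w(s)-x(t_l+s)\|^2\le(\beta_l-s)\langle a_l,-a_l-x'(t_l+s)\rangle\le-(\beta_l-s)\|a_l\|^2+K_0\beta_l\|a_l\|.$$
Since $h_l\le2\beta_l$, we have $\int_0^{h_l}(\beta_l-s)\,ds\ge0$. Consequently
$$\|v_{l+1}-x(t_{l+1})\|^2\le\|y_l-x(t_l)\|^2+Ch_l\|y_l-z_l\|.$$
For $\beta_l>1$ this inequality follows directly from boundedness. Summing gives
$$\|y_m-x(t_m)\|^2\le\|y_n-x_0\|^2+C\Delta(I),$$
where $C$ may depend on $x_0$.

The points $x(t_m)$ lie in a compact set, so $\langle y_m-q,x(t_m)-q\rangle\to0$. Expand both sides about $q$ and apply Lemma 4(c). We obtain $2\langle\bar y-q,x_0-q\rangle\le\|x_0-q\|^2$. Letting $x_0\to\bar y$ gives $\bar y=q$. ■

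## 3 A relaxed four parameter algorithm

Our criterion examines the parameters on an interval around each index. For $0<\delta\le1/16$ and large $n$, define the *cell* $B_\delta(n)=[i,j]$ by
$$i=\max\{l\le n:r[l,n]\,\alpha[l,n]\ge\delta\},\qquad j=\min\{l\ge n:r[n+1,l+1]\,\alpha[n,l]\ge\delta\}.$$
The definition is modeled on Otelbaev's averaging function from Sturm–Liouville theory, and (Z) below resembles Molchanov's discreteness criterion; see [6] for both. The extremal choice of $i$ and $j$ gives
$$r[i+1,n]\,\alpha[i+1,n]<\delta,\qquad r[n+1,j]\,\alpha[n,j-1]<\delta,\tag{9}$$
where empty sums are zero. Since $r_l\ge\alpha_l$, it follows that
$$\alpha(B_\delta(n))\le2\sqrt\delta+o(1)\quad\text{as }n\to\infty,\text{ uniformly in }\delta.\tag{10}$$
In particular, $B_\delta(n)\subset W_k^*$ for $n\in W_k$ and $k$ large. The criterion is
$$\text{(Z)}\qquad\Gamma_\delta(n):=h(B_\delta(n))+\frac{d(B_\delta(n))}{\alpha(B_\delta(n))}\to\infty\ \text{ in density, for every }\delta\in(0,1/16].$$
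For sufficiency we assume one of the following.

(R1) $\liminf_{n\to\infty}(\beta_n+\gamma_n)>0$.

(R2) $\rho_n>0$ for all $n$, and $\{|\alpha_{n+1}/h_{n+1}-\alpha_n/h_n|\}$ is negligible.

When $\rho_n=1$ and $\beta_n\le1$, each of the conditions (a) and (b) in Section 4 of [1] implies (R2).

**Theorem 1.** (i) *Assume (Z) and either (R1) or (R2). Let $A$ be maximal monotone with $F\ne\emptyset$, let each $T_n$ be nonexpansive with $F\subset F(T_n)$, and let $\{\|e_n\|\}$ be negligible. Then, for all $u,v_0\in H$, both sequences in (3) converge strongly to $P_Fu$.*

(ii) *If (Z) fails, there are a separable Hilbert space, a bounded linear monotone operator $A$ with $F=\{0\}$, linear nonexpansive maps $T_n$ and an anchor $u$ such that, with $e_n=0$ and any $v_0$, neither sequence in (3) converges strongly to $0$.*

**Proof of (i):** Fix $(x,a)\in A$. By Lemma 6 it suffices to prove (8). Note that $\{\psi_n\}$ is bounded and that $\langle a,q-x\rangle\le0$ for $q\in F$.

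*Step 1: Regular indices.* Given $M\ge1$, call $n\in W_k$ *regular* if
$$\Lambda[i-1,j+1]\le M\alpha[i,j]\quad\text{whenever }n\in[i,j]\subset W_k^*.$$
We use the covering proof of the Hardy–Littlewood maximal inequality. Cover the irregular indices by intervals that violate this condition, and apply Lemma 2. If disjoint intervals are enlarged by one index on each side, each index belongs to at most three of them. By Lemma 4(a), the irregular indices in $W_k$ therefore have total $\alpha$-mass at most $C/M$.

Let $n$ be large and regular, with cell $B=[i,j]$. Apply the Cauchy–Schwarz inequality on $[i+1,n]$ and on $[n+1,j]$, and use (9). This gives
$$\Lambda(B)\le M\alpha(B),\qquad\sum_{i<l\le j}\|y_l-v_l\|\le\sum_{i<l\le j}\sqrt{r_l\Lambda_l}\le2\sqrt{M\delta}.\tag{11}$$

*Step 2: A dichotomy.* Fix $M,L\ge1$ and $\varepsilon>0$. Call an interval $I$ *long* if $h(I)\ge L$ and $\Delta(I)\le1$. We claim that there are $\delta$ and $K$ such that, for large $k$, every regular $n\in W_k$ with $\Gamma_\delta(n)>K$ has the following property:

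- under (R1), $\psi_n\le\varepsilon$;
- under (R2), either $\psi_n\le\varepsilon$ or $n$ lies in a long interval contained in $W_k^*$.

Suppose not. Then there are regular indices $n_s\to\infty$ that fail this property, and numbers $\delta_s\to0$, with $\Gamma_{\delta_s}(n_s)\to\infty$. In particular $\psi_{n_s}>\varepsilon$. Put $B_s=B_{\delta_s}(n_s)$. By (7), (10) and (11), any subintervals $I_s\subset B_s$ with $h(I_s)$ bounded satisfy $\Lambda(I_s)+\Delta(I_s)\to0$. If such intervals contain $n_s$ and satisfy $\min_{l\in I_s}g_l\to0$, then Lemma 7 contradicts $\psi_{n_s}>\varepsilon$. After passing to a subsequence, there are two cases.

If $h(B_s)<L$ for all $s$, then $d(B_s)/\alpha(B_s)\to\infty$. Lemma 4(b) and (11) give
$$\min_{l\in B_s}g_l^2\le\frac{C\Lambda(B_s)}{d(B_s)}\le\frac{CM\alpha(B_s)}{d(B_s)}\to0,$$
a contradiction.

If $h(B_s)\ge L$ for all $s$, choose intervals with $n_s\in I_s\subset B_s$ and $L\le h(I_s)\le L+2$. They are eventually long, which is a contradiction under (R2). Under (R1), either $\beta_l$ or $\gamma_l$ exceeds a fixed positive constant for each large $l$, so $\rho_l\le C(h_l+r_l)$. We use this for $l\ne\min B_s$, and $\rho_l<2$ for the remaining index. By (4), Lemma 4(b) and (11),
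$$\sum_{l\in I_s}h_lg_l\le C\sum_{l\in I_s}\sqrt{\rho_l\Lambda_l}\le C\Big(\sqrt{(L+2)\Lambda(B_s)}+\sqrt{M\delta_s}\Big)\to0 .$$
Since $h(I_s)\ge1$, we again have $\min_{l\in I_s}g_l\to0$. This proves the claim.

*Step 3: Summation.* Let $V\subset W_k$ be an interval. Under (R1), the previous steps and (Z) give
$$\sum_{n\in V}\alpha_n\psi_n\le2\varepsilon+C/M+o(1),$$
uniformly in $V$. This proves (8).

Under (R2), the same bound holds for the sum over $V\setminus U_k$, where $U_k$ is the union of the long intervals in $W_k^*$. By Lemma 2, $U_k$ is covered by long intervals $I\subset W_k^*$ with each index in at most two of them. By shortening these, write $V\cap U_k$ as a disjoint union of possibly empty intervals $I'\subset I$, one for each $I$.

Put $\tau_n=\alpha_n/h_n$, and let $\operatorname{Var}_I\tau$ be the sum of $|\tau_{n+1}-\tau_n|$ over $n,n+1\in I$. By Lemma 5, the sum of $h_n\psi_n$ over any subinterval of $I$ is at most $C$. Let $N(s)$ be the number of maximal intervals in $\{n\in I:\tau_n>s\}$. Then $N(s)=1$ for $s<\min_I\tau$. For larger $s$, $N(s)$ is at most the number of times $\tau$ crosses the level $s$ on $I$. Since $\min_I\tau\le\alpha(I)/h(I)$, we obtain
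$$\sum_{n\in I'}\alpha_n\psi_n=\int_0^\infty\sum_{n\in I',\ \tau_n>s}h_n\psi_n\,ds\le C\int_0^\infty N(s)\,ds\le C\Big(\frac{\alpha(I)}L+\operatorname{Var}_I\tau\Big).$$
Summing over $I$ and using (R2) gives
$$\sum_{n\in V}\alpha_n\psi_n\le2\varepsilon+C/M+C/L+o(1).$$
Here $C$ does not depend on $\varepsilon$, $M$ or $L$, so (8) follows. ■

**Proof of (ii):** There are $\delta$, $K\ge1$, $c>0$ and an infinite set $\mathcal K$ such that
$$E_k=\{n\in W_k:\Gamma_\delta(n)\le K\}\quad\text{satisfies}\quad\alpha(E_k)\ge c\qquad(k\in\mathcal K).$$
We may assume that the sets $W_k^*$, $k\in\mathcal K$, are disjoint and contain the cells of the indices in $E_k$. Fix $k\in\mathcal K$.

*Step 1: Selection of intervals.* Among the cells of the indices in $E_k$, choose one of greatest $\alpha$-mass. Remove it and all cells that meet it, and repeat. Let $m_l$ be the mass of the cell chosen at stage $l$. Let $G_l\subset E_k$ consist of the indices whose cells are removed at that stage, and let $I_l$ be the union of those cells.

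The chosen cells are disjoint, so $\sum m_l\le6$. Each $I_l$ is an interval and is the union of at most three of the cells removed at stage $l$. Hence
$$\alpha(I_l)\le3m_l,\qquad h(I_l)\le3K,\qquad d(I_l)\le3Km_l.\tag{12}$$
Discard the stages with $\alpha(G_l)<cm_l/12$. The remaining intervals cover a set of mass at least $c/2$. By Lemma 2 we can retain pairwise disjoint ones with $\sum\alpha(I_l)\ge c/4$. For the retained stages,
$$\sum\alpha(G_l)\ge c^2/144.\tag{13}$$

For a retained interval $I_l=[i,j]$, put
$$f^l_n=\min\Big\{1,\ \frac{m_l\,r[i,n]}\delta,\ \frac{m_l\,r[n+1,j+1]}\delta\Big\}\quad(n\in I_l),$$
and $f_n^l=0$ elsewhere. The cell of each $n\in G_l$ lies in $I_l$ and has mass at most $m_l$, so $f^l_n=1$ on $G_l$. The sequence $f^l$ has total variation at most $2$, and $|f_n^l-f^l_{n-1}|\le m_lr_n/\delta$. Thus
$$\sum_n\frac{(f^l_n-f^l_{n-1})^2}{r_n}\le\frac{2m_l}\delta.\tag{14}$$

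*Step 2: The operators.* Let $H=\mathbb C\times\ell^2$, regarded as a real Hilbert space, and let $\{\mathbf b_k\}$ be the standard basis of $\ell^2$. Put $\omega=1/(3K)$, $u=(1,0)$ and
$$A(\zeta,x)=\big(\mathrm i\omega\zeta,\ (\mu_kx_k)_k\big).$$
Here $\mu_k\in(0,1]$ is chosen so that $\mu_k\sum_{n\in W_k^*}\rho_n\beta_n\le1$ for $k\in\mathcal K$. This operator is bounded, linear, monotone and injective.

For $n\in I_l=[i,j]$, define the unit vectors
$$\xi_n=\big(\mathrm e^{-\mathrm i\omega h[i,n-1]}\sin f^l_n,\ \mathbf b_k\cos f^l_n\big),\qquad\xi_n'=\big(\mathrm e^{-\mathrm i\omega h[i,n]}\sin f^l_n,\ \mathbf b_k\cos f^l_n\big).$$
For the other $n\in W_k^*$, put $\xi_n=\xi_n'=(0,\mathbf b_k)$. By (12), $\langle\xi_n,u\rangle\ge0$ for all these $n$, and $\langle\xi_n,u\rangle\ge\cos1\sin1>1/3$ on each $G_l$.

For $n-1,n\in W_k^*$, set $\sigma_n=\|\xi_n-\xi'_{n-1}\|$. Then $\sigma_n\le\sum_l|f^l_n-f^l_{n-1}|$, and this sum has at most two nonzero terms. By (14), $\sum\sigma_n^2/r_n\le24/\delta$. Define
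$$w_n=\frac{\xi'_{n-1}-\lambda_n\xi_n}{\|\xi'_{n-1}-\lambda_n\xi_n\|},\qquad T_nv=\langle v,w_n\rangle\xi_n .$$
Do this for every $k\in\mathcal K$, and put $T_n=0$ at all remaining indices.

*Step 3: Failure of convergence.* We have $\|\xi'_{n-1}-\lambda_n\xi_n\|^2=(1-\lambda_n)^2+\lambda_n\sigma_n^2$. So this norm lies between $1-\lambda_n$ and $1-\lambda_n+\sigma_n^2/r_n$, and
$$\|\xi'_{n-1}-\lambda_n\xi_n-\gamma_nw_n\|\le\alpha_n+\sigma_n^2/r_n.$$
It follows that
$$\langle\xi_n,y_n\rangle\ge\langle\xi'_{n-1},v_n\rangle+\alpha_n\langle\xi_n,u\rangle-(\alpha_n+\sigma_n^2/r_n)\|v_n\|.\tag{15}$$

On the first coordinate, the relaxed resolvent is multiplication by
$$R_n=1-\rho_n\frac{\mathrm i\omega\beta_n}{1+\mathrm i\omega\beta_n}.$$
If $\beta_n\le1$, both $R_n$ and $\mathrm e^{-\mathrm i\omega h_n}$ are within $d_n$ of $1-\mathrm i\omega h_n$. If $\beta_n>1$, both are within $d_n$ of $1$. Let $\chi_n$ be the indicator of the union of the retained intervals. Then
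$$\langle\xi_n',v_{n+1}\rangle\ge\langle\xi_n,y_n\rangle-(2d_n\chi_n+\rho_n\beta_n\mu_k)\|y_n\|.\tag{16}$$

If one of $\{v_n\}$, $\{y_n\}$ tends to zero, so does the other. Sum (15) and (16) over $W_k^*$, omitting its first index. The coefficients of $\|v_n\|$ and $\|y_n\|$ have sums bounded independently of $k$, and the inner products telescope. By (13), convergence to zero would give $o(1)\ge c^2/432$ along $\mathcal K$, which is impossible. ■

In several cases the criterion takes a simple form.

**Corollary 1.** (i) *If $\rho_n=1$ and $\liminf\beta_n>0$, then (R1) and (Z) hold, whatever $\lambda_n$ and $\gamma_n$ are.*

(ii) *If $\lambda_n=0$ for all $n$, then (R1) holds, and (Z) is equivalent to $d_n/\alpha_n\to\infty$ in density.*

(iii) *If $\gamma_n=0$ for all $n$, then (Z) holds if and only if $h(I_k)\to\infty$ for all intervals $I_k$ with $\min I_k\to\infty$ and $\inf\alpha(I_k)>0$.*

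**Proof:** In (i), $d_n/\alpha_n\to\infty$. In (ii), $r_n=\infty$ and the cells are singletons.

In (iii), $r_n/\alpha_n\to1$, so each half of $B_\delta(n)$ has mass tending to $\sqrt\delta$. The stated condition therefore gives $h(B_\delta(n))\to\infty$. Conversely, suppose that $\min I_k\to\infty$, $\alpha(I_k)\ge c$ and $h(I_k)\le K$, with $0<c\le1$. Take $\sqrt\delta=c/4$. The indices whose cells lie in $I_k$ contain an interval of mass at least $c/2-o(1)$, and $\Gamma_\delta$ is bounded on them. So (Z) fails. ■

**Remark 1:** Part (i) removes the variation conditions, the boundedness of $\{\beta_n\}$ and the linearity of $T$ wherever they occur in Theorems 5–7 and Corollary 1 of [1]. This consequence alone is within reach of the method of [14]. Part (iii) applies to (1). In the notation of (1), and for $\liminf\beta_n>0$, it shows that the exact replacement for the hypothesis $\liminf\gamma_n>0$ of [14] is $\gamma(I_k)\to\infty$ on all such intervals.

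**Remark 2:** Condition (Z) allows almost all steps to be arbitrarily short. Take $\rho_n=1$, $\gamma_n=1/2$ and $\alpha_n=1/(n+3)$. For $\kappa\ge1$, let $\beta_n=1$ on $\{\lfloor k^\kappa\rfloor:k\ge1\}$ and $\beta_n=2^{-n}$ elsewhere. The cells extend about $\sqrt{\delta n}$ indices on each side of $n$, while the gaps between unit steps are about $\kappa n^{1-1/\kappa}$. Hence (Z) holds exactly when $\kappa<2$.

**Remark 3:** The hypothesis "(R1) or (R2)" cannot be deleted, because of a resonance of the kind found in [4]. Take $H=\mathbb C$, $Av=\mathrm iv$, $u=1$, $\gamma_n=0$, $\rho_n=1$, and
$$\beta_n=\frac1{n+1},\qquad t_n=\beta[0,n-1],\qquad\alpha_n=\frac{\beta_n(2+\cos t_n)}{4+t_n}.$$
Then (Z) holds by Corollary 1(iii). Also
$$\mathrm e^{\mathrm it_{n+1}}v_{n+1}=\mathrm e^{\mathrm it_n}\big(v_n+\alpha_n(1-v_n)\big)+O(\beta_n^2).$$
So $v_n\to0$ would force $\sum_{W_k}\alpha_n\mathrm e^{\mathrm it_n}\to0$. Comparison with the corresponding integral shows that these sums tend to $1/4$.

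## 4 The regularization method with vanishing steps

We now determine how fast the steps in (2) may tend to zero. The deciding quantity is
$$\theta_n=\frac{\alpha_n(\alpha_n+\gamma_n)}{\beta_n^2}.$$

**Theorem 2.** *Let $\rho_n=1$ for all $n$.*

(i) *Suppose that $\theta_n\to0$. Suppose also that either $\limsup\lambda_n<1$, or else $\liminf\lambda_n>0$ and $\{|\alpha_{n+1}/\beta_{n+1}-\alpha_n/\beta_n|\}$ is negligible. Then the conclusion of Theorem 1(i) holds for all the operators, maps and errors allowed there.*

(ii) *Suppose that $\liminf\theta_n>0$ and that $\beta_n/(\alpha_n+\gamma_n)$ is eventually monotone. Take $H=\mathbb C$, $Av=\mathrm iv$, $Tv=\operatorname{Re}v$, $u=1$ and $e_n=0$. Then no sequence generated by (2) converges to $P_Fu=0$.*

**Proof:** (i) If $\limsup\lambda_n<1$, then (R1) holds and $d_n/\alpha_n\to\infty$, so Theorem 1 applies.

In the other case put $\tau_n=\alpha_n/\beta_n$. Then $\tau_n^2\le\theta_n\to0$ and $\tau_n^2r_n=\alpha_n\theta_n/\lambda_n=o(\alpha_n)$. For $(x,a)\in A$ and large $n$, (5) and Lemma 4(b) give
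$$2\beta_n\langle a,v_{n+1}-x\rangle\le\|v_n-x\|^2-\|v_{n+1}-x\|^2+C\sqrt{r_n\Lambda_n}.$$
Multiply by $\tau_n$ and sum by parts over an interval $V\subset W_k$. Since $\Lambda(W_k)\le C$ and $\|y_n-v_{n+1}\|^2\le C\Lambda_n$, we obtain
$$\sum_{n\in V}\alpha_n\psi_n\le C\Big(\max_{W_k}\tau+\operatorname{Var}_{W_k}\tau+\Big(\sum_{W_k}\tau_n^2r_n\Big)^{1/2}+\Big(\sum_{W_k}\alpha_n^2\Big)^{1/2}\Big)\to0 .$$
Lemma 6 completes the proof.

(ii) Write $v_n=\xi_n+\mathrm i\eta_n$. Then (2) reads
$$\xi_{n+1}-\xi_n=\alpha_n(1-\xi_n)+\beta_n\eta_{n+1},\qquad\eta_{n+1}=\lambda_n\eta_n-\beta_n\xi_{n+1}.\tag{17}$$
Put $s_n=\beta_n/(1-\lambda_n)$. The assumption on $\theta_n$ means that $\beta_ns_n=O(\alpha_n)$. Suppose that $v_n\to0$. We claim that
$$\sum_{n\le N}\beta_n|\eta_{n+1}|=o(\alpha[0,N]).\tag{18}$$
If $s_n$ stays away from zero, then $\beta_n=O(\alpha_n)$ and (18) is immediate. Otherwise $s_n$ eventually decreases to zero. The second equation of (17) and the inequality $\lambda_n(2-\lambda_n)\le1$ give $(2-\lambda_n)|\eta_{n+1}|\le|\eta_n|+2\beta_n|\xi_{n+1}|$. Hence
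$$\beta_n|\eta_{n+1}|\le s_n(|\eta_n|-|\eta_{n+1}|)+2\beta_ns_n|\xi_{n+1}|.$$
The first terms on the right have bounded partial sums, and the second terms are $o(\alpha_n)$. This proves (18).

Summing the first equation of (17) now gives $\xi_{N+1}-\xi_0=(1+o(1))\alpha[0,N]\to\infty$, a contradiction. ■

**Corollary 2.** *Suppose that $\{\lambda_n\}$ converges, that $\alpha_n/\beta_n$ and $(\alpha_n+\gamma_n)/\beta_n$ are eventually monotone, and that $\theta_n$ has a limit in $[0,\infty]$. Then (2) converges strongly to $P_Fu$ for every maximal monotone $A$ with $F\neq\emptyset$, every nonexpansive $T$ with $F\subset F(T)$, all $u,v_0$ and all negligible errors if and only if*
$$\alpha_n(\alpha_n+\gamma_n)=o(\beta_n^2).$$

**Proof:** If $\theta_n\to0$, then $\alpha_n/\beta_n$ tends to zero and is eventually monotone, so it has bounded variation. Theorem 2(i) applies. Otherwise Theorem 2(ii) applies. ■

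**Remark 4:** For power sequences, Corollary 2 gives the range $2b<a+\min\{a,c\}$ stated in the introduction. When $T=\mathrm{Id}$, the weight $\gamma_n$ can be absorbed into $\lambda_n$, and $b<a$ suffices. In the range $(a+c)/2\le b<a$, the failure is therefore caused by $T$. Frequent projection onto the real axis suppresses the rotation generated by $A$, as in the quantum Zeno effect [9].

### 4.1 The case of a subdifferential

Let $A=\partial\varphi$, where $\varphi:H\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous and has a minimizer. In this case only the standing assumptions of Section 2 are needed.

**Theorem 3.** *The sequences in (3) converge strongly to $P_Fu$ for every such $H$ and $\varphi$, all nonexpansive $T_n$ with $F\subset F(T_n)$, all $u,v_0$ and all negligible errors if and only if*
$$\frac{h(B_\delta(n))}{\alpha(B_\delta(n))}\to\infty\quad\text{in density, for every }\delta\in(0,1/16].\tag{19}$$

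**Proof:** The minimizing property of $J_1z_n$ and the subgradient inequality give
$$\tfrac12\|z_n-J_1z_n\|^2\le\varphi(z_n)-\varphi(p)\le\langle a_n,z_n-p\rangle .$$
By the first inequality in (4) and Lemma 4(b), we obtain $h_ng_n^2\le C\Lambda_n$.

Assume (19). Repeat Step 2 of the proof of Theorem 1(i), with $L=1$ and with the ratio in (19) in place of $\Gamma_\delta$. In the first case,
$$\min_{l\in B_s}g_l^2\le CM\alpha(B_s)/h(B_s)\to0.$$
In the second case, $\min_{l\in I_s}g_l^2\le C\Lambda(I_s)\to0$. Thus the conclusion obtained there under (R1) holds, and (8) follows as in Step 3.

If (19) fails, repeat the proof of Theorem 1(ii) with the ratio in (19) in place of $\Gamma_\delta$. The last two bounds in (12) are replaced by $h(I_l)\le3Km_l$. Take
$$A(\zeta,x)=(\zeta,(\mu_kx_k)_k),$$
which is the gradient of a convex quadratic function, and put $\omega=0$ in the definitions of $\xi_n$ and $\xi_n'$. Now $R_n=1-\rho_n\beta_n/(1+\beta_n)$, so $|R_n-1|\le h_n$. Hence (16) holds with $h_n$ in place of $2d_n$. The sums of $h_n\chi_n$ over $W_k^*$ are bounded, and the same contradiction follows. ■

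## 5 Concluding remarks

The error condition used here covers summable errors, errors that are $o(\alpha_n)$, and sums of the two. It is the weakest possible condition on the norms $\|e_n\|$. Indeed, take $H=\mathbb R$, $A=0$, $T_n=\mathrm{Id}$ and $e_n\ge0$. Summing $v_{n+1}-v_n=\alpha_n(u-v_n)+e_n$ over $W_k$ shows that $v_n\to u$ forces $e(W_k)\to0$.

Two questions are not settled here. For general monotone operators, when neither (R1) nor (R2) holds, (Z) remains necessary, but Remark 3 shows that an exact criterion must also exclude resonance. For a single map $T$ and irregular parameter sequences, Theorem 1(i) still applies, but we do not claim that (Z) is necessary.
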